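\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\GG}{\mathcal{G}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Anc}{\mathrm{Anc}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\src}{\mathrm{src}}
\newcommand{\snk}{\mathrm{snk}}
\newcommand{\In}{\mathrm{in}}
\newcommand{\Mid}{\mathrm{mid}}
\newcommand{\Out}{\mathrm{out}}

\title{A Sharp Approximation Threshold for Proxy Experiment Design\\ with Few Hidden Confounders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
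\maketitle

\begin{abstract}
A causal effect that observational data leave unidentified can often be recovered by experimenting on variables that are cheaper to manipulate than the treatment. Choosing the cheapest such \emph{proxy experiments} is NP-hard, and \citet{elahi} left the design of efficient approximation algorithms open. We give algorithms whose guarantees do not depend on the number of observed variables. If the graph has $h$ hidden confounders and the query has $r$ districts, our first algorithm has approximation ratio $r(\ln h+\ln\ln h+O(1))$ and runs in time $h^{O(h)}$ times a fixed polynomial. We prove that this ratio is asymptotically optimal, including the leading constant: under the Unique Games Conjecture, for fixed $h$ and $r\le h$, a ratio of $r(\ln h-O(\ln\ln h))$ is NP-hard to achieve. Our second algorithm runs in polynomial time for all $h$ and has ratio $r(h-1)$. Neither algorithm needs to be told the hidden variables or their number.
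\end{abstract}

\section{Introduction}\label{sec:intro}

Hidden confounding is the basic obstacle to learning causal effects from observational data \citep{pearl}. Randomizing the treatment removes the obstacle, but may be expensive or impossible. \citet{akbari} therefore asked for the cheapest collection of experiments, on any variables, that makes a given effect identifiable. This is the \emph{minimum-cost intervention design} (MCID) problem. What makes it difficult is that an intervention can act at a distance, through a cascade.

\begin{example}\label{ex:cascade}
\textbf{(Three hidden factors)}
A drug exposure $X$ affects an outcome $Y$. The exposure depends on a prescription $P$ and a metabolic marker $M$, which depend on test results $T_1$ and $T_2$, respectively:
\[
T_1\to P\to X\to Y,\qquad T_2\to M\to X .
\]
Three hidden factors affect the sets $\{Y,T_1,T_2,P\}$, $\{T_1,M\}$ and $\{T_2,X\}$. The effect of $X$ on $Y$ is not identifiable from observations, but an experiment on $P$ alone identifies it. After that experiment, $T_1$ is not an ancestor of $Y$ and can be discarded. This cuts $M$ off from the confounding around $Y$, so $M$ can be discarded. Then $T_2$ is no longer an ancestor of $Y$, and discarding it cuts off $X$.
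\end{example}

\citet{akbari} proved that MCID is NP-hard and, in the extended version of their paper, hard to approximate within a factor sub-logarithmic in the number of observed variables. They gave an exact algorithm and a logarithmic approximation, both of which can take exponential time. They also gave fast heuristics and solved some special cases. \citet{elahi} obtained much faster exact solvers through MAX-SAT and integer programming, and a better heuristic through covariate adjustment. None of these heuristics comes with a worst-case ratio, and \citet{elahi} named efficient approximation algorithms as the next goal. Later work has studied experiment design for partial identification \citep{maringgele}.

In many studies the observed variables are numerous, while the confounding is attributed to a few hidden factors, such as batch, ancestry or general health. Each factor may affect any number of observed variables, so the graph can be dense and can contain exponentially many obstructions to identification. In this work we determine how well MCID can be approximated as a function of the number $h$ of hidden confounders and the number $r$ of districts of the query. The directed edges and the costs are unrestricted. Our contributions are as follows.

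\begin{itemize}
\item We show that, for a single district, an intervention is feasible exactly when it solves one of at most $h^h$ nested cut problems. This yields an $r(\ln h+\ln\ln h+O(1))$-approximation in time $h^{O(h)}$ times a fixed polynomial.
\item We prove a matching lower bound of $r(\ln h-O(\ln\ln h))$ for fixed $h$ and $r$, assuming the Unique Games Conjecture (UGC) of \citet{khot}. The approximation threshold is thus $(1+o(1))\,r\ln h$. The factor $r$ needs only $\mathrm{P}\ne\mathrm{NP}$.
\item We give an $r(h-1)$-approximation whose running time is polynomial for every $h$. For a single district it is exact when $h=2$, and we show that $h=3$ is already NP-hard.
\end{itemize}

The closest problem in combinatorial optimization is linear cut, also known as skew multicut or triangle-cast \citep{erbacher,ckkv,chekurimadan}. With $k$ terminals its flow--cut gap is $O(\log k)$ \citep{ckkv}. Our nested cut problems are more general, because vertices in the interior of the graph disappear as the cascade proceeds. Our lower bound depends on this feature and says nothing about linear cut. We use several established tools, credited where they appear: region growing, the round-or-cut method, a hardness theorem of \citet{svensson}, and multi-prover label cover.

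\section{Problem formulation}\label{sec:problem}

Let $\GG$ be an acyclic directed mixed graph (ADMG) on a set $V$ of $n$ observed variables. Two vertices joined by a bidirected edge are \emph{siblings}. For $K\subseteq V$, we write $N[K]$ for $K$ together with all siblings of its vertices, and $\GG[K]$ for the induced subgraph. The set $K$ is a \emph{district} if the bidirected edges of $\GG[K]$ connect it. We write $\Anc_K(S)$ for the set of vertices with a directed path to $S$ in $\GG[K]$, including $S$ itself.

\begin{definition}[Hedge; \citealp{akbari,elahi}]
A hedge for a district $S$ is a district $W\supsetneq S$ with $W=\Anc_W(S)$.
\end{definition}

A union of hedges for $S$ is again a hedge. The \emph{hedge hull} of $S$ is the largest hedge for $S$, or $S$ itself if there is none. It is computed in polynomial time by alternately discarding the vertices with no directed path to $S$ and those with no bidirected path to $S$.

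\begin{proposition}[\citealp{lee,kivva}]\label{prp:gid}
Let $X,Y\subseteq V$ be disjoint. The distribution $\mathbb{P}_{\mathrm x}(Y)$ is identifiable from experiments on the sets $\II_1,\II_2,\dots$ if and only if, for every maximal district $S$ of $\GG[\Anc_{V\setminus X}(Y)]$, some $\II_j$ is disjoint from $S$ and intersects every hedge for $S$.
\end{proposition}

We call such a set $\II_j$ \emph{feasible for $S$}. An instance of MCID consists of $\GG$, $X$, $Y$ and costs $C:V\to\mathbb{Q}_{\ge0}\cup\{\infty\}$. The goal is to satisfy the condition of Proposition~\ref{prp:gid} at minimum total cost $\sum_jC(\II_j)$, where $C(\II)=\sum_{v\in\II}C(v)$. We denote the minimum by $\OPT$. A district without hedges is served by the empty experiment at no cost. By the \emph{districts of the query} we mean the remaining ones.

\begin{definition}[Confounder number]
A confounder cover of $\GG$ is a family of subsets of $V$ such that two distinct vertices are siblings if and only if some member of the family contains both. The confounder number of $\GG$ is the least size of a confounder cover.
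\end{definition}

If $\GG$ is the latent projection of a causal DAG with $h$ hidden variables, its confounder number is at most $h$. To see this, take for each hidden variable the set of observed variables that it reaches by directed paths with hidden interior. Every district of the query meets a member of the cover, and no member meets two of them. So the number of districts is at most the confounder number.

Let $\mathrm{MCID}(h,r)$ denote the problem restricted to instances with confounder number at most $h$ and at most $r$ districts. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $h\ge2$ and $1\le r\le h$.
\begin{enumerate}
\item[(i)] $\mathrm{MCID}(h,r)$ can be approximated within $r\,(\ln h+\ln\lceil\ln h\rceil+2)$ in time $h^{O(h)}$ times a fixed polynomial in the input size.
\item[(ii)] Assume the UGC. There are absolute constants $c$ and $h_0$ such that, for every fixed $h\ge h_0$ and $r\le h$, it is NP-hard to approximate $\mathrm{MCID}(h,r)$ within $r\,(\ln h-c\ln\ln h)$.
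\item[(iii)] $\mathrm{MCID}(h,r)$ can be approximated within $r\,(h-1)$ in time polynomial in the input size, uniformly in $h$ and $r$.
\end{enumerate}
Both algorithms are deterministic, and their only input is $(\GG,X,Y,C)$.
\end{theorem}

The proofs of all results are in Appendix~\ref{app:proofs}. We treat a single district first and return to several districts afterwards.

\paragraph{Normal form.}
Fix a district $S$. A vertex $v\notin S$ that has both a child and a sibling in $S$ forms the hedge $S\cup\{v\}$, so it belongs to every feasible set \citep{akbari}. We put all such vertices, and all zero-cost vertices outside $S$, into the solution and delete them. We then restrict the graph to the hedge hull. These steps do not increase the confounder number, and any approximation ratio for the remaining instance holds for the original one.

We stop if no hedge remains. We also stop if intervening on all finite-cost vertices outside $S$ leaves a hedge, since then $\OPT=\infty$. Otherwise we scale the costs to integers. We replace $\infty$ by an integer so large that no solution within the claimed ratios, which are $O(n)$, can contain such a vertex. Hence we may assume that the instance is \emph{normal}:
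\begin{itemize}
\item $V$ is a hedge for $S$;
\item no vertex of $N[S]\setminus S$ has a child in $S$;
\item the costs on $V\setminus S$ are positive integers.
\end{itemize}
Every hedge contains a vertex outside $S$ with a child in $S$. So in a normal instance, \emph{no hedge is contained in $N[S]$}.

\section{Reformulation of the min-cost intervention problem as nested cuts}\label{sec:plans}

The cascade started by an intervention can pass through any of exponentially many vertex sets. We show that it suffices to record the bidirected neighborhoods of these sets, of which there are few. Throughout this section the instance is normal.

\begin{definition}[Zones and plans]
A zone is a set of the form $N[K]$ with $S\subseteq K\subseteq V$. The boundary $\partial Z$ of a zone $Z$ is the set of vertices of $Z$ that have a sibling outside $Z$. A plan of length $T$ is a chain of zones
\[
V=Z_0\supsetneq Z_1\supsetneq\dots\supsetneq Z_T=N[S].
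\]
A set $\II\subseteq V\setminus S$ executes the plan if, for every level $t\in\{1,\dots,T\}$, it intersects every directed path from $\partial Z_t$ to $S$ in $\GG[Z_{t-1}]$. The depth $\tau$ of the instance is the largest length of a plan.
\end{definition}

In Example~\ref{ex:cascade}, the set $\{P\}$ executes the plan with $Z_1=V\setminus\{M\}$ and $Z_2=\{Y,T_1,T_2,P\}$. Here $\partial Z_1=\{T_1\}$ and $\partial Z_2=\{T_1,T_2\}$. The path from $T_2$ need not be cut, because it leaves $Z_1$. Chains of neighborhoods also appear in the study of Grundy domination \citep{bresar}.

\begin{theorem}\label{thm:plan}
A set $\II\subseteq V\setminus S$ is feasible for $S$ if and only if it executes some plan.
\end{theorem}

\begin{lemma}\label{lem:count}
If the confounder number is at most $h$, then $1\le\tau\le h-1$ and there are at most $h^h$ plans. They can be listed from $\GG$ and $S$ in time $h^{O(h)}n^{O(1)}$.
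\end{lemma}

\section{Approximation algorithms}\label{sec:algorithms}

\subsection{A logarithmic ratio}

For a weight vector $x\ge0$ that vanishes on $S$, write $x(A)=\sum_{v\in A}x_v$ and $\vol(A)=\sum_{v\in A\setminus S}C(v)x_v$. For a fixed plan, consider the linear program
\begin{equation}\label{eq:lp}
\min\ \vol(V)\quad\textbf{s.t.}\quad x(P)\ge1\ \text{ for every $t$ and every directed path $P$ from $\partial Z_t$ to $S$ in $\GG[Z_{t-1}]$.}
\end{equation}
It can be solved in polynomial time, since violated constraints are found by shortest-path computations. Let $d_t(v)$ be the least weight of a directed path from $v$ to $S$ in $\GG[Z_{t-1}]$, counting $v$ itself. Put $d_t(v)=\infty$ if there is no such path.

Algorithm~\ref{alg:log} rounds \eqref{eq:lp} by the region-growing method of \citet{gvy}. That method fails for general directed cut problems. It works here because all levels have the same sink and the graphs are nested. A region separated from $S$ at one level therefore stays separated at all later levels.

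\begin{algorithm}[ht]
\caption{Intervention design by rounding every plan}\label{alg:log}
\begin{algorithmic}[1]
\State list all plans, compute $\tau$, and set $\beta\gets\lceil\ln(\tau+1)\rceil$
\For{each plan $Z_0,\dots,Z_T$}
 \State solve \eqref{eq:lp}; set $\Lambda\gets\vol(V)$ and $A_0\gets V$
 \For{$t=1,\dots,T$}
  \State for $\theta\in[0,1)$, let $A(\theta)=\{v\in A_{t-1}:d_t(v)\le\theta\}$
  \State for $\theta\in[0,1)$, let $\II(\theta)=\{v\in A_{t-1}:d_t(v)-x_v\le\theta<d_t(v)\}$
  \State choose $\theta_t$ minimizing $C(\II(\theta))\big/\big(\vol(A_{t-1}\setminus A(\theta))+\Lambda/(\beta\tau)\big)$
  \State $A_t\gets A(\theta_t)$, \quad $\II_t\gets\II(\theta_t)$
 \EndFor
 \State record $\II_1\cup\dots\cup\II_T$
\EndFor
\State \Return the cheapest recorded set
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:log}
On a normal instance, Algorithm~\ref{alg:log} spends polynomial time on each plan. It returns a feasible set of cost at most $\big(\ln(\tau+1)+\ln\lceil\ln(\tau+1)\rceil+2\big)\cdot\OPT$.
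\end{theorem}

\subsection{A polynomial-time algorithm for any number of confounders}

To avoid listing plans, we advance the cascade greedily. A single step may cost much more than $\OPT$. We will show that one can always find a step that descends through at least one zone for each multiple of $\OPT$ that it costs.

Let $H$ be a hedge, and let $x\ge0$ be weights on $H$ that vanish on $S$. Let $d(v)$ be the least weight of a directed path from $v$ to $S$ in $\GG[H]$. We scan $H$ along bidirected edges, as in Prim's algorithm. Put $K_0=S$. At step $i$, let $v_i$ be a vertex of $(H\cap N[K_{i-1}])\setminus K_{i-1}$ with the least value of $d$, and put $K_i=K_{i-1}\cup\{v_i\}$. We \emph{mark} $v_i$ if $H\cap N[K_i]\ne H\cap N[K_{i-1}]$. Let $W(x)$ consist of $S$ and one shortest directed path to $S$ from each marked vertex. For $\theta\ge0$, define
\[
\II_\theta=\{v\in H:d(v)-x_v\le\theta<d(v)\},\qquad
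\gain(\theta)=\#\Big\{i:v_i\text{ is marked and }\max_{j\le i}d(v_j)>\theta\Big\}.
\]

\begin{lemma}\label{lem:scan}
In a normal instance, the following hold.
\begin{enumerate}
\item[(a)] $W(x)$ is a hedge.
\item[(b)] If $x(W(x))\ge1$, then some $\theta$ has $\gain(\theta)\ge1$ and $C(\II_\theta)\le\gain(\theta)\cdot\vol(H)$.
\item[(c)] For any $\theta$, let $H'$ be the hedge hull of $S$ in $\GG[H\setminus\II_\theta]$. There is an increasing chain of zones from $N[H']$ to $N[H]$ with at least $\gain(\theta)$ strict inclusions.
\end{enumerate}
\end{lemma}

Thus every $x$ either violates the constraint of an explicit hedge or can be rounded. This is the setting of the round-or-cut method \citep{carr}, which we use to implement line 3 of Algorithm~\ref{alg:poly} without knowing $\OPT$.

\begin{algorithm}[ht]
\caption{Intervention design in polynomial time}\label{alg:poly}
\begin{algorithmic}[1]
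\State $H\gets V$, \quad $\II\gets\emptyset$
\While{$H\ne S$}
 \State find weights $x$ on $H$ with $\vol(H)\le\OPT$ and $x(W(x))\ge1$
 \State choose $\theta$ with $\gain(\theta)\ge1$ minimizing $C(\II_\theta)/\gain(\theta)$
 \State $\II\gets\II\cup\II_\theta$, \quad $H\gets$ the hedge hull of $S$ in $\GG[H\setminus\II_\theta]$
\EndWhile
\State \Return $\II$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:poly}
On a normal instance, Algorithm~\ref{alg:poly} can be implemented in polynomial time. It returns a feasible set of cost at most $\tau\cdot\OPT$.
\end{theorem}

\paragraph{Multiple districts.}
We run either algorithm separately for each district and perform the resulting experiments, together with the empty one. An optimal family contains a feasible set for each district, so each single-district optimum is at most $\OPT$. The ratio is therefore multiplied by at most $r$. With Lemma~\ref{lem:count}, this gives parts (i) and (iii) of Theorem~\ref{thm:main}. Part (ii) will show that, in the worst case, no efficient way of sharing experiments among districts does asymptotically better.

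The depth can be much smaller than the confounder number. This gives a guarantee for Erd\H{o}s--R\'enyi graphs, the model used in the simulations of \citet{elahi}.

\begin{corollary}\label{cor:random}
Suppose each bidirected edge is present independently with probability $p$. With probability $1-o(1)$, Algorithm~\ref{alg:poly} has ratio $O(r\log n/p)$ simultaneously for all choices of directed edges, costs and queries with $r$ districts.
\end{corollary}

\section{Hardness of approximation}\label{sec:hardness}

We first isolate a cut problem that MCID can simulate with few confounders.

\begin{definition}[Expiring networks]
Let $E$ be a finite set of elements. An expiring network with horizon $T$ is a directed multigraph with sources $\src_1,\dots,\src_T$ and a sink $\snk$. Each arc is either labelled by an element of $E$, or is free and has an expiry in $\{1,\dots,T\}$. No element labels two arcs of the same network.

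Given $J\subseteq E$, an arc is usable at level $t$ if it has a label outside $J$, or if it is free and its expiry is at least $t$. The set $J$ blocks the network if, for every $t$, no path of arcs usable at level $t$ leads from $\src_t$ to $\snk$.

A system is a list of networks with the same $E$ and $T$. We write $\opt$ for the least size of a set that blocks all of them, or $\infty$ if there is no such set.
\end{definition}

We call a free arc with expiry $T$ \emph{permanent}.

\begin{lemma}\label{lem:sim}
Given a system of $r$ networks with horizon $T$, and an integer $\omega\ge2$ in unary, one can construct in polynomial time an instance of $\mathrm{MCID}(r+T+1,r)$ and an integer $L\ge1$ such that
\[
(1-1/\omega)\,L\cdot\opt\le\OPT\le L\cdot\opt .
\]
If $r=1$, the confounder number can be taken to be at most $T+1$.
\end{lemma}

\subsection{The factor $\ln h$}

The UGC enters only through the following result.

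\begin{proposition}[\citealp{svensson}]\label{prp:sven}
Assume the UGC. For all fixed integers $k,T\ge2$ and every fixed $\eta>0$, it is NP-hard to distinguish the following two cases for a directed acyclic graph $D$ with $|D|$ vertices.
\begin{itemize}
\item Yes: one can delete at most $(1/k+\eta)|D|$ vertices so that no remaining directed path has more than $k$ vertices.
\item No: every set of at least $\eta|D|$ vertices contains a directed path with $T$ vertices.
\end{itemize}
\end{proposition}

Svensson's theorem is stronger: it gives paths of length $|D|^{1-\eta}$ in the No case.

\paragraph{Network construction procedure.}
For large $T$, set
\begin{equation}\label{eq:params}
q=\lceil\ln T\rceil,\qquad M=\lfloor T/q^2\rfloor,\qquad k=\Big\lfloor q\ln\frac{M}{q+1}\Big\rfloor,\qquad\eta=\frac1{qk}.
\end{equation}
The elements are the pairs $(v,z)$, where $v$ is a vertex of $D$ and $z\in\{1,\dots,T\}$ is a \emph{position}. For each pair we create nodes $\In(v,z)$, $\Mid(v,z)$ and $\Out(v,z)$. The arcs are:
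\begin{itemize}
\item $\In(v,z)\to\Mid(v,z)$, labelled by $(v,z)$;
\item permanent arcs $\src_z\to\In(v,z)$, and $\Out(v,z)\to\In(v',z)$ for each arc $v\to v'$ of $D$;
\item free arcs $\Out(v,z)\to\snk$, usable at level $t$ if and only if $z-t\ge M$;
\item free \emph{jump} arcs $\Mid(v,z)\to\Out(v,z')$, usable at level $t$ if and only if
\begin{equation}\label{eq:jump}
z'-t\le(1+1/q)\,(z-t+1).
\end{equation}
\end{itemize}
Condition \eqref{eq:jump} is equivalent to $t\le(q+1)(z+1)-qz'$, so it does define an expiry. Arcs usable at no level are omitted.

At level $t$, a path must raise the offset $z-t$ from $0$ to $M$, and each vertex of $D$ lets it multiply the offset by about $1+1/q$. In the Yes case, deleting about a $1/k$ fraction of the elements makes this impossible.

For the No case, consider the first level at which each node loses its connection to the sink. If this level equals $t$ on an interval of positions, then roughly the last $1/q$ fraction of the interval can jump past its end at level $t$. So for about a $1/q$ fraction of the elements, either the element is deleted or the level changes across it. Long paths in $D$ force deletion in almost all of these cases. The gap is about $k/q\approx\ln T$.

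The level of a node behaves like a stopping time. This view was suggested by the logarithmic lower bound for private threshold monitoring of \citet{cohen}, although we use none of their results.

\begin{theorem}\label{thm:gap}
Assume the UGC. For every sufficiently large fixed $T$, given one expiring network with horizon $T$ and a number $y>0$, it is NP-hard to distinguish $\opt\le y$ from $\opt\ge\Gamma_T\,y$, where $\Gamma_T=\ln T-O(\ln\ln T)$.
\end{theorem}

\subsection{The factor $r$}

The next lemma encodes a multi-prover system, in the style of \citet{feige}, by series-parallel networks. It does not need the UGC.

\begin{lemma}\label{lem:provers}
For every fixed $r$ and $\varepsilon>0$, a Boolean formula can be transformed in polynomial time into a system of $r$ networks with horizon $1$ and an integer $m\ge1$ with the following properties.
\begin{itemize}
\item If the formula is satisfiable, some set of $m$ elements blocks all $r$ networks.
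\item Otherwise, for every $j$, any set that blocks $j$ of the networks has at least $(1-\varepsilon)jm$ elements.
\end{itemize}
\end{lemma}

Because this bound is linear in $j$, the two gaps multiply when these networks are substituted for the labelled arcs of Theorem~\ref{thm:gap}. Lemma~\ref{lem:sim} then yields Theorem~\ref{thm:main}(ii). We also obtain two unconditional results.

\begin{corollary}\label{cor:uncond}
\begin{enumerate}
\item[(a)] For fixed $r\ge2$ and $0<\varepsilon<1$, it is NP-hard to approximate $\mathrm{MCID}(r+2,r)$ within $r-\varepsilon$.
\item[(b)] $\mathrm{MCID}(2,1)$ is solvable in polynomial time, and $\mathrm{MCID}(3,1)$ is NP-hard.
\end{enumerate}
\end{corollary}

\section{Conclusion}

We gave approximation algorithms for proxy experiment design whose ratios depend only on the numbers of hidden confounders and districts. For a fixed number of confounders, the best polynomial-time ratio is $(1+o(1))\,r\ln h$ as $h\to\infty$, assuming the UGC and $\mathrm{P}\ne\mathrm{NP}$. This is $(1+o(1))\ln h$ for a single district and $(1+o(1))\,h\ln h$ for arbitrary queries. Our results are worst-case guarantees, and we have not evaluated the algorithms empirically. We do not know the exact threshold for small $h$, or whether the factor $h^{O(h)}$ in the running time can be reduced to $2^{O(h)}$.

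\appendix
\begin{center}\bfseries\Large Appendix\end{center}

\section{Missing Proofs}\label{app:proofs}

\subsection{Results of Section~\ref{sec:plans}}

\begin{proof}[Proof of Theorem~\ref{thm:plan}]
\emph{Proof of `if.'}
Suppose $\II$ executes $Z_0,\dots,Z_T$, and that a hedge $W$ avoids $\II$. We show by induction that $W\subseteq Z_t$. This holds for $t=0$. If $W\subseteq Z_{t-1}$, every vertex of $W$ has a directed path to $S$ in $\GG[Z_{t-1}]$ that avoids $\II$. Hence $W\cap\partial Z_t=\emptyset$. Since $W$ is a district containing $S\subseteq Z_t$, it follows that $W\subseteq Z_t$. Finally $W\subseteq Z_T=N[S]$, which is impossible in a normal instance.

\emph{Proof of `only if.'}
Let $\II$ be feasible. Put $Z_0=K_0=R_0=V$. While $Z_{t-1}\ne N[S]$, define
\[
R_t=\Anc_{Z_{t-1}\setminus\II}(S),\qquad K_t=\text{the maximal district of $\GG[R_t]$ containing }S,\qquad Z_t=N[K_t].
\]
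By the maximality of $K_t$,
\begin{equation}\label{eq:RZK}
R_t\cap Z_t=K_t .
\end{equation}

The zones decrease. Indeed, $Z_1\subseteq Z_0$. If $Z_t\subseteq Z_{t-1}$, then $R_{t+1}\subseteq R_t\cap Z_t=K_t$, and so $Z_{t+1}\subseteq Z_t$.

They decrease strictly. If $Z_t=Z_{t-1}$, then $R_t\subseteq Z_t$, so $R_t=K_t$ by \eqref{eq:RZK}. This set is a district, equals $\Anc_{R_t}(S)$, and avoids $\II$. Feasibility forces $K_t=S$. Then $Z_{t-1}=N[S]$, a contradiction.

Every zone contains $N[S]$, so the process ends with a plan. All siblings of $K_t$ lie in $Z_t$, so $\partial Z_t\cap K_t=\emptyset$. By \eqref{eq:RZK}, $\partial Z_t\cap R_t=\emptyset$ for every $t\ge1$. This says that $\II$ executes the plan.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Since $V$ is a hedge, $V\ne N[S]$, and so $\tau\ge1$. Fix a confounder cover with at most $h$ nonempty members. Every vertex has a sibling, so $N[K]$ is the union of the members that meet $K$. Thus each zone contains a member and is the union of the members that it contains. In particular, there are at most $2^h$ zones.

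Along a plan, the number of contained members decreases strictly and stays positive. Hence $\tau\le h-1$. A plan is determined by giving, for each member $U$, the largest $t$ with $U\subseteq Z_t$. So there are at most $h^h$ plans.

All zones are generated from $N[S]$ by the operations $Z\mapsto Z\cup N[\{v\}]$. Every strictly decreasing chain of zones that starts at $V$ extends to a plan. A depth-first search therefore lists the plans within the stated time.
\end{proof}

\subsection{Results of Section~\ref{sec:algorithms}}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Fix a plan. Since $V$ is a hedge, $\partial Z_1$ is nonempty and has a directed path to $S$. So $\Lambda>0$, and the ratios in the algorithm are well defined. The sets $A(\theta)$ and $\II(\theta)$ change at only $O(n)$ values of $\theta$, so the time per plan is polynomial. Also, $S\subseteq A_t$ and $S\cap\II_t=\emptyset$ for all $t$.

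\emph{Feasibility.}
Let $P$ be a directed path from $\partial Z_t$ to $S$ in $\GG[Z_{t-1}]$. Its first vertex has $d_t\ge1$ and is therefore outside $A_t$. Let $j\le t$ be the least index with $P\not\subseteq A_j$. Let $v$ be the last vertex of $P$ outside $A_j$, and let $w\in A_j$ be its successor. Then $v\in A_{j-1}$ and $P\subseteq Z_{t-1}\subseteq Z_{j-1}$. Consequently,
\[
\theta_j<d_j(v)\le x_v+d_j(w)\le x_v+\theta_j ,
\]
so $v\in\II_j$. The recorded set executes the plan, and is feasible by Theorem~\ref{thm:plan}.

\emph{Cost.}
Put $b=1/(\beta\tau)$ and $a=\ln(1+\beta\tau)$. Fix $t$ and draw $\theta\in[0,1)$ at random, with distribution function $F(y)=b(e^{ay}-1)$ on $[0,1]$. Extend $F$ by $0$ on the left and by $1$ on the right. The density on $[0,1]$ is $a(F+b)$, and $F$ is nondecreasing. So for $v\in A_{t-1}$,
\[
\Pr[v\in\II(\theta)]=F(d_t(v))-F(d_t(v)-x_v)\le a\,x_v\big(F(d_t(v))+b\big)=a\,x_v\big(\Pr[v\notin A(\theta)]+b\big).
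\]
Multiplying by $C(v)$ and summing gives
\[
\mathbb{E}\,C(\II(\theta))\le a\,\mathbb{E}\big[\vol(A_{t-1}\setminus A(\theta))+b\Lambda\big].
\]
The minimizer $\theta_t$ therefore satisfies $C(\II_t)\le a\,(\vol(A_{t-1}\setminus A_t)+b\Lambda)$. The sets $A_{t-1}\setminus A_t$ are disjoint and $T\le\tau$, so the recorded set costs at most $a(1+1/\beta)\Lambda$. Since $a\le\ln(\tau+1)+\ln\beta\le2\beta$, this is at most $(\ln(\tau+1)+\ln\beta+2)\Lambda$.

By Theorem~\ref{thm:plan}, an optimal set executes some plan. For that plan, $\Lambda\le\OPT$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scan}]
Let $Q$ be the set of marked vertices, and put $b_i=\max_{j\le i}d(v_j)$. The scan reaches all of $H$, because $H$ is a district.

\emph{Proof of (a).}
An unmarked vertex contributes no new neighbor in $H$. By induction,
\[
H\cap N[K_i]=H\cap N[S\cup(Q\cap K_i)] .
\]
Thus every $v_i$ has a sibling in $S$ or among the earlier marked vertices. It follows that $S\cup Q$ is a district, and so is every set between $S\cup Q$ and $H$. In particular, $W(x)$ is a district. Each of its vertices has a directed path to $S$ within it. Finally, $Q\ne\emptyset$ because $H\not\subseteq N[S]$.

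\emph{Proof of (b).}
We have
\[
\int_0^\infty C(\II_\theta)\,d\theta\le\vol(H),\qquad
\int_0^\infty\gain(\theta)\,d\theta=\sum_{v_i\in Q}b_i\ge\sum_{v\in Q}d(v)\ge x(W(x))\ge1 .
\]
If $C(\II_\theta)>\gain(\theta)\vol(H)$ held whenever $\gain(\theta)\ge1$, integrating would contradict these bounds.

\emph{Proof of (c).}
Consider a directed path in $\GG[H]$ from a vertex with $d>\theta$ to $S$. Its last vertex with $d>\theta$ belongs to $\II_\theta$. Hence $d\le\theta$ on $H'$.

Let $j$ be the number of indices $i$ with $b_i\le\theta$. Either $K_j=H$, or every vertex of $(H\cap N[K_j])\setminus K_j$ has $d\ge d(v_{j+1})>\theta$. As $H'$ is a district containing $S$, we get $H'\subseteq K_j$ in both cases. In the chain
\[
N[H']\subseteq N[K_j]\subseteq N[K_{j+1}]\subseteq\dots\subseteq N[H],
\]
each marked $v_i$ with $i>j$ gives a strict inclusion. There are $\gain(\theta)$ such vertices.
\end{proof}

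\begin{proof}[Proof of Theorem~\ref{thm:poly}]
\emph{Implementation of line 3.}
For an integer $g$, let $\mathcal P_g$ be the polytope of all $x\in[0,1]^{H\setminus S}$ such that $\vol(H)\le g$ and $x(W)\ge1$ for every hedge $W\subseteq H$. If $g\ge\OPT$, it contains the indicator vector of an optimal set restricted to $H$.

Given a separation oracle, the ellipsoid method decides in polynomial time whether a polytope defined by inequalities of polynomial encoding length is empty \citep[Chapter 6]{gls}. It can conclude that the polytope is nonempty only by producing a point of it. We run the method on $\mathcal P_g$. At each point $x$ that it produces, we check the box constraints, the budget, and the single constraint $x(W(x))\ge1$. The last is a constraint of $\mathcal P_g$ by Lemma~\ref{lem:scan}(a). If a check fails, we return the violated inequality. Otherwise we stop and declare \emph{success} with this $x$.

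All answers given before stopping are valid, so every $g\ge\OPT$ leads to success. The value $g=-1$ fails, and $g=C(V\setminus S)$ succeeds. Binary search finds an integer $g$ that succeeds while $g-1$ fails. Then $g-1<\OPT$, so $g\le\OPT$ by integrality.

\emph{Feasibility and cost.}
Every hedge that avoids the current $\II$ is contained in the current $H$, so the output is feasible. By Lemma~\ref{lem:scan}(b), an iteration costs at most its gain times $\OPT$. Only $O(n)$ values of $\theta$ need to be compared. The chains of Lemma~\ref{lem:scan}(c) concatenate to a single chain of zones, so the gains sum to at most $\tau$. Hence there are at most $\tau\le n$ iterations, and the total cost is at most $\tau\cdot\OPT$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
Let $T=\lceil9\ln n/p\rceil+1$. Suppose a normal instance on some induced subgraph has a plan of length at least $T$. For $t\le T$, choose $w_t\in Z_{t-1}\setminus Z_t$, and a vertex $u_t$ with $w_t\in N[\{u_t\}]\subseteq Z_{t-1}$. For $t<t'$ we have $N[\{u_{t'}\}]\subseteq Z_t$, so $w_t\notin N[\{u_{t'}\}]$.

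The $w_t$ are distinct, and so are the $u_t$. Hence the pairs $\{w_t,u_{t'}\}$ with $t<t'$ give at least $T(T-1)/4$ distinct missing bidirected edges. The probability that such sequences exist is at most $n^{2T}e^{-pT(T-1)/4}\le n^{-T/4}$. Outside this event $\tau<T$ for every district, and Theorem~\ref{thm:poly} applies.
\end{proof}

\subsection{Results of Section~\ref{sec:hardness}}

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
\emph{Step 1: layering.}
The networks may traverse their common elements in inconsistent orders, so we first unroll them. Let $B$ be $T$ times the total number of nodes, and put $L=\omega B$. The new element set is $E\times\{1,\dots,L\}$.

Replace each node $u$ by copies $u^0,\dots,u^L$, with permanent arcs $u^i\to u^{i-1}$. Replace each arc $u\to w$ by the arcs $u^i\to w^{i-1}$ for $1\le i\le L$. Copies of a free arc keep its expiry, and the $i$-th copy of an arc labelled $e$ is labelled $(e,i)$. The sources are $\src_t^L$ and the sink is $\snk^0$. Let $\opt'$ be the optimum of the new system.

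Paths in a new network project to walks in the old one. So if $J$ blocks the old system, then $J\times\{1,\dots,L\}$ blocks the new one. Thus $\opt'\le L\cdot\opt$.

Conversely, let $J'$ block the new system. For a fixed network and level $t$, let $R^i$ be the set of old nodes $u$ such that $u^i$ reaches $\snk^0$ at level $t$. These sets increase with $i$, contain $\snk$, and do not contain $\src_t$. Hence, for all but at most $B$ indices $i$, we have $R^i=R^{i-1}$ for every network and level.

For such an $i$, put $J_i=\{e:(e,i)\in J'\}$. Suppose an old arc $u\to w$ is usable at level $t$ given $J_i$, and $w\in R^{i-1}$. Then $u\in R^i=R^{i-1}$. So every node that reaches $\snk$ at level $t$ lies in $R^{i-1}$, and $J_i$ blocks the old system. This proves $\opt'\ge(L-B)\opt=(1-1/\omega)L\cdot\opt$.

\emph{Step 2: the causal graph.}
We use a confounder cover $F_1,\dots,F_r,U_0,U_1,\dots,U_T$. The table lists the vertices, and all members of the cover that contain them. It refers to the layered system, with $1\le\ell\le r$.
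\begin{center}
\begin{tabular}{ll}
\hline
Vertex & Contained in\\
\hline
each node of network $\ell$, and an outcome $s_\ell$ & $F_\ell$\\
one vertex per element, shared by all networks & $U_0$\\
one vertex per free arc, of expiry $t$ & $U_t$\\
a treatment $a_\ell$ & $U_T$\\
a gate $g_\ell$ & $F_\ell$ and $U_0$\\
a link $k_t$, for $1\le t\le T$ & $U_0$ and $U_t$\\
a relay $p_t$, for $1\le t<T$ & $U_t$\\
\hline
\end{tabular}
\end{center}
Each arc $u\to w$ of a network becomes a directed path of length two through the vertex of that free arc, or through the vertex of its label. For all $\ell$ and all applicable $t$, we add the directed edges
\[
k_t\to\src_t^L,\qquad\snk^0\to a_\ell\to s_\ell,\qquad g_\ell\to a_\ell,\qquad k_{t+1}\to p_t\to a_\ell ,
\]
where the source and sink are those of network $\ell$. The graph is acyclic, because the element $(e,i)$ lies between layers $i$ and $i-1$ in every network.

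Element vertices have cost $1$, and all other vertices have cost $\infty$. The query has $X=\{a_1,\dots,a_r\}$ and $Y=\{s_1,\dots,s_r\}$. Then $\Anc_{V\setminus X}(Y)=Y$, and its maximal districts are the singletons $\{s_\ell\}$.

\emph{Step 3: a set $\II$ of elements is feasible for $\{s_\ell\}$ if and only if it blocks network $\ell$.}
Suppose network $\ell$ has a path $P$ from $\src_t^L$ to $\snk^0$ that is usable at level $t$ given $\II$. Let $W$ consist of the vertices representing $P$, together with
\[
s_\ell,\ a_\ell,\ g_\ell,\qquad k_t,\dots,k_T,\qquad p_t,\dots,p_{T-1}.
\]
Every vertex of $W$ has a directed path to $s_\ell$ in $\GG[W]$: the link $k_t$ uses $P$, and the later links use the relays. Every vertex of $W$ lies in $F_\ell$, in $U_0$, or in some $U_j$ with $j\ge t$. These sets are joined within $W$ by $g_\ell$ and the links. Hence $W$ is a hedge that avoids $\II$.

Conversely, let $W$ be a hedge for $\{s_\ell\}$ that avoids $\II$. For $\ell'\ne\ell$, the gate $g_{\ell'}$ is not an ancestor of $s_\ell$, so it is outside $W$. It is the only vertex of $F_{\ell'}$ that belongs to another member of the cover. Since $W$ is a district, $W\cap F_{\ell'}=\emptyset$. Likewise, for $j\ge1$, the set $W$ can meet $U_j$ only if $k_j\in W$.

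The only parent of $s_\ell$ is $a_\ell\in U_T$, so $k_T\in W$. Let $t$ be the least index with $k_t\in W$. Then $W$ contains no relay $p_j$ with $j<t$, and no free arc with expiry below $t$. It also contains no node of another network. A directed path from $k_t$ to $s_\ell$ in $\GG[W]$ must therefore enter network $\ell$ at $\src_t^L$ and leave it at $\snk^0$. Each element labels at most one arc of network $\ell$, so this path follows arcs of that network. All of them are usable at level $t$. Thus $\II$ does not block network $\ell$.

\emph{Step 4: the optimum.}
A family of experiments of finite cost involves only element vertices. By Step 3, the union of a feasible family blocks all networks. Conversely, a set that blocks all networks is a feasible family on its own. Hence $\OPT=\opt'$.

If $r=1$, we may replace $F_1$ and $U_0$ by their union, and Steps 3 and 4 remain valid.
\end{proof}

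\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Take $D$ from Proposition~\ref{prp:sven} with the parameters \eqref{eq:params}, and build the network of Section~\ref{sec:hardness}. For large $T$ we have $q\le k\le q^2$, and in particular $\eta\le1/q^2$.

\emph{Yes case.}
Let $J$ consist of all $(v,z)$ such that $v$ is deleted from $D$. Then
\[
|J|\le(1/k+\eta)|D|T=\frac{1+1/q}{k}\,|D|T=:y .
\]
Consider a path from $\src_t$ that is usable at level $t$. It follows a directed path of undeleted vertices of $D$, so it contains at most $k$ jump arcs. The quantity $z-t+q+1$ starts at $q+1$ and changes only on jump arcs. By \eqref{eq:jump}, a jump from $z$ to $z'$ satisfies
\[
z'-t+q+1\le(1+1/q)(z-t+q+1).
\]
The quantity thus never exceeds $(q+1)e^{k/q}\le M$. So $z-t<M$ throughout, and the path cannot reach $\snk$. Hence $\opt\le y$.

\emph{No case.}
Let $J$ block the network. For a node $u$, let $\sigma(u)$ be the least level at which $u$ does not reach $\snk$, or $T+1$ if there is none. The set of usable arcs shrinks as the level grows, so $u$ reaches $\snk$ at level $t$ exactly when $t<\sigma(u)$. The arcs from the sources give
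\begin{equation}\label{eq:sigma}
\sigma(\In(v,z))\le z .
\end{equation}
The jump from $z$ to $z$ is usable at every level $t\le z$. Therefore $\sigma(\Out(v,z))\le\sigma(\In(v,z))$ whenever $(v,z)\notin J$. Call an element outside $J$ \emph{flat} if equality holds, and \emph{dropping} otherwise. We bound the number of each kind.

\emph{Flat elements.}
Fix $v$. For $0\le t\le T-M$, let $z_t$ be the least position $z$ with $\sigma(\Out(v,z))>t$. It exists, because $z_0=1$ and, for $t\ge1$, the arc $\Out(v,t+M)\to\snk$ is usable at level $t$. The sequence $z_t$ is nondecreasing and bounded by $T$.

Suppose $(v,z)$ is flat, with common value $\sigma=t\le T-M$. By \eqref{eq:sigma} and the definition of $z_{t-1}$, we have $z\ge\mu:=\max(t,z_{t-1})$. At level $t$, the node $\Out(v,z_t)$ reaches the sink and $\In(v,z)$ does not. So the jump from $z$ to $z_t$ is not usable at level $t$:
\[
z_t-t>(1+1/q)(z-t+1).
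\]
Subtracting $\mu-t\ge0$ from both sides, we obtain
\[
z_t-z_{t-1}\ge z_t-\mu>(1+1/q)(z-\mu+1).
\]
Hence at most $\frac q{q+1}(z_t-z_{t-1})$ positions are flat with value $t$. Summing over $t$ gives at most $\frac q{q+1}T$ positions. By \eqref{eq:sigma}, at most $M$ further positions are flat with a value above $T-M$. Thus at most $|D|\big(\frac q{q+1}T+M\big)$ elements are flat.

\emph{Dropping elements.}
Fix $z$. Suppose $v_1\to\dots\to v_j$ is a path in $D$ and every $(v_i,z)$ is dropping. The permanent arcs give
\[
T\ge\sigma(\In(v_1,z))>\sigma(\Out(v_1,z))\ge\sigma(\In(v_2,z))>\dots>\sigma(\Out(v_j,z))\ge1 ,
\]
so $j<T$. By the No condition, $(v,z)$ is dropping for fewer than $\eta|D|$ vertices $v$. Thus at most $\eta|D|T$ elements are dropping.

\emph{The gap.}
All other elements belong to $J$, so
\[
|J|\ge|D|T\Big(\frac1{q+1}-\frac MT-\eta\Big)\ge|D|T\,\frac{1-3/q}{q}.
\]
Consequently,
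\[
\frac{\opt}{y}\ge\frac kq\cdot\frac{1-3/q}{1+1/q}\ge\frac kq-4=\ln T-O(\ln\ln T).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:provers}]
We use the hardness of label cover \citep{almss,raz,feige}. For every fixed $\delta>0$, a formula can be transformed in polynomial time into a biregular bipartite graph with constant-size label sets and a map $\pi_{uw}$ from left labels to right labels on each edge $uw$. A labelling $\phi$ satisfies the edge if $\pi_{uw}(\phi(u))=\phi(w)$. If the formula is satisfiable, some labelling satisfies all edges. Otherwise, every labelling satisfies at most a $\delta$ fraction of them. We take $\delta=\varepsilon/r^2$.

A \emph{test} is a tuple $(w,u_1,\dots,u_r)$, where $w$ is a right vertex and the $u_\ell$ are neighbors of $w$, not necessarily distinct. Let $m$ be the number of tests. An \emph{element} is a test together with left labels $\alpha_1,\dots,\alpha_r$ such that
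\[
\pi_{u_1w}(\alpha_1)=\dots=\pi_{u_rw}(\alpha_r).
\]

Network $\ell$ is built as follows. Fix a left vertex $u$ and a left label $\alpha$. For each test with $u_\ell=u$, form a path consisting of one permanent arc, followed by one labelled arc for each element of that test with $\alpha_\ell=\alpha$. Join these paths in parallel. Join the results in series over $\alpha$, and then in parallel over $u$, between the source and the sink. Each element labels exactly one arc.

A series composition is blocked when one of its parts is blocked, and a parallel composition when all are. So $J$ blocks network $\ell$ if and only if there is a labelling $\phi_\ell$ of the left vertices such that every test has an element in $J$ with $\alpha_\ell=\phi_\ell(u_\ell)$.

If $\phi$ satisfies all edges, choose in each test the element with $\alpha_\ell=\phi(u_\ell)$ for all $\ell$. These $m$ elements block every network.

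Now let the formula be unsatisfiable, and let $J$ block $j$ of the networks, with labellings $\phi_\ell$. Say that two of these networks $\ell\ne\ell'$ \emph{collide} on a test if
\[
\pi_{u_\ell w}(\phi_\ell(u_\ell))=\pi_{u_{\ell'}w}(\phi_{\ell'}(u_{\ell'})).
\]
Label the left vertices by $\phi_\ell$. Label each right vertex $w$ by $\pi_{u'w}(\phi_{\ell'}(u'))$, where $u'$ is a uniformly random neighbor of $w$. By regularity, the expected fraction of satisfied edges equals the fraction of tests on which $\ell$ and $\ell'$ collide. This fraction is therefore at most $\delta$.

So at least $(1-\varepsilon)m$ tests have no collision. In such a test, no element can serve two of the $j$ networks. Hence $|J|\ge(1-\varepsilon)jm$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Parts (i) and (iii) were derived in Section~\ref{sec:algorithms} from Lemma~\ref{lem:count} and Theorems~\ref{thm:log} and~\ref{thm:poly}. For part (ii), let $h$ be large and put
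\[
T=\lfloor h/\ln h\rfloor,\qquad r'=\min(r,\,h-T-1),\qquad\omega=\lceil\ln h\rceil .
\]
From the same formula, construct the network $\mathcal N$ on elements $E$ given by Theorem~\ref{thm:gap}, and the networks $\mathcal M_1,\dots,\mathcal M_{r'}$ on elements $E'$ given by Lemma~\ref{lem:provers} with $\varepsilon=1/\omega$.

We define a system on $E\times E'$ with horizon $T$. Its $\ell$-th network is obtained from $\mathcal N$ by replacing each arc labelled $e$ with a copy of $\mathcal M_\ell$ between the same endpoints. In this copy, the label $e'$ becomes $(e,e')$, and the free arcs become permanent.

For $J\subseteq E\times E'$, write $J_e=\{e':(e,e')\in J\}$. Then $J$ blocks the $\ell$-th network if and only if the set
\[
E_\ell=\{e\in E:J_e\text{ blocks }\mathcal M_\ell\}
\]
blocks $\mathcal N$. If the formula is satisfiable, the product of the two blocking sets gives $\opt\le ym$. If it is not, every $J$ that blocks the system satisfies
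\[
|J|=\sum_{e\in E}|J_e|\ge(1-\varepsilon)m\sum_{e\in E}\#\{\ell:e\in E_\ell\}=(1-\varepsilon)m\sum_{\ell=1}^{r'}|E_\ell|\ge(1-\varepsilon)\,r'\,\Gamma_T\,ym .
\]

Lemma~\ref{lem:sim} converts the system into an instance of $\mathrm{MCID}(h,r)$, since $r'+T+1\le h$. The gap between the two cases is at least $(1-1/\omega)^2r'\,\Gamma_T$. Uniformly in $r\le h$, we have $r'\ge r(1-O(1/\ln h))$ and $\Gamma_T=\ln h-O(\ln\ln h)$. The gap is therefore at least $r(\ln h-O(\ln\ln h))$, with an absolute implied constant.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:uncond}]
Part (a) follows from Lemmas~\ref{lem:provers} and~\ref{lem:sim}, with $T=1$ and sufficiently small error parameters. The first half of (b) is Theorem~\ref{thm:main}(iii).

For the second half, we reduce from vertex cover in a graph given with a proper coloring by the colors $0,1,2$. This problem is NP-hard: subdividing every edge of a graph twice produces such a coloring, and raises the vertex cover number by exactly the number of edges \citep{poljak}.

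We build one network with horizon $2$. Each vertex $v$ gives an arc $\In(v)\to\Out(v)$ labelled $v$. Each edge $uv$, where $u$ has the smaller color, gives a permanent arc $\Out(u)\to\In(v)$. We add a permanent arc $\src_t\to\In(v)$ whenever the color of $v$ is less than $t$. If $v$ has color $i\ge1$, we add an arc $\Out(v)\to\snk$ with expiry $i$.

A path from $\src_t$ to $\snk$ that is usable at level $t$ starts at a color below $t$ and ends at a color at least $t$. It therefore uses both endpoints of some edge. Conversely, an uncovered edge gives such a path at the level equal to its larger color. So the blocking sets are exactly the vertex covers.

Apply Lemma~\ref{lem:sim} with $r=1$ and with $\omega$ larger than the number of vertices. This gives an instance of $\mathrm{MCID}(3,1)$ for which $\opt=\lceil\OPT/L\rceil$.
\end{proof}

\end{document}
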